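# The value of a demand model: Minimax regret of multi-product dynamic pricing below the Kiefer-Wolfowitz rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kiefer-Wolfowitz pricing policy has regret of order $\sqrt T$ over $T$ periods and uses no demand model. We determine how much better a seller can do with one. For every uniformly smooth class of demand functions, parametric or not, we give a static formula for the minimax regret that is correct up to a factor $T^{o(1)}$. For every real-analytic parametric model on compact semialgebraic price and parameter sets, the minimax regret is either zero or, up to logarithmic factors, $T^\gamma$ for a rational $\gamma\in[0,1/2]$. This holds for any number of products and needs no concavity, unique optimum, or identifiability. With strongly concave revenue and a continuum of interior optimal prices, the exact order is $\log T$ or $T^\gamma$, where $1-\gamma$ is an explicit Łojasiewicz exponent. Every rational $\gamma\in(0,1/2]$ occurs, and a two-segment logit model has minimax regret of order $T^{1/3}$.

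**KEYWORDS**

dynamic pricing and learning, Kiefer-Wolfowitz algorithm, Łojasiewicz exponent, minimax regret, revenue management

## 1 | INTRODUCTION

A seller who does not know its demand function must decide whether to commit to a demand model. The model may be wrong, so the seller would like to know what it gains if the model is right. Two rates dominate the literature on this question. Broder and Rusmevichientong (2012) show that the regret of parametric pricing can be of order $\sqrt T$ when the demand curves cross at an optimal price, and that it is of order $\log T$ when the curves are well separated. Keskin and Zeevi (2014) obtain the same two rates for linear demand, the faster one when mean demand is known at a suitable incumbent price.

Building on Besbes and Zeevi (2015), Hong, Li, and Luo (2020) show that $\sqrt T$ can be reached with no model and any number of products. Their Kiefer-Wolfowitz (KW) pricing policy requires a smooth, strongly concave revenue function with an interior maximizer. They conclude that a parametric model need not make the problem easier. Their result raises a sharper question: *which models do make it easier, and by how much?* The known conditions for $\log T$ and for $\sqrt T$ do not cover all models, and they do not say whether other rates exist.

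We answer this question with three results.

1. **A formula.** For a set $A$ of candidate demand functions, let $\ell_A(p)$ be the largest revenue loss at price $p$, and let $w_A(p)$ be the largest disagreement about mean sales at $p$. The minimax regret of any uniformly smooth class is, up to a factor $T^{o(1)}$ and an additive $T^{o(1)}$,
$$\sup_A\ \inf_p\ \frac{\ell_A(p)}{T^{-1}+w_A(p)^2}.$$
Theorem 1 gives finite-time bounds in both directions.

2. **A classification.** Every nontrivial analytic model has a rational regret exponent $\gamma\in[0,1/2]$ (Theorem 2). Revenue may have several peaks, flat ridges, or maximizers on the boundary.

3. **Exact orders.** Under the curvature conditions of the KW policy, we remove all logarithmic gaps (Theorem 3). We also give a necessary and sufficient condition for the KW rate to be optimal (Corollary 2). All rational exponents in $(0,1/2]$ occur (Section 4).

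Two bodies of work are closest to ours. The first is dynamic pricing with demand learning. In addition to the papers above, Harrison, Keskin, and Zeevi (2012) and den Boer and Zwart (2014) study incomplete learning and how to prevent it. Rates between $\log T$ and $\sqrt T$ are known when the side information improves with the horizon, through offline data (Bu, Simchi-Levi, & Xu, 2022) or forecasts (Ao, Jiang, & Simchi-Levi, 2026). They are also known when the seller observes more than sales at one price (Dai, Lin, & Slivkins, 2026). Here the model is fixed and only sales are observed.

The second is the general theory of structured bandits. Graves and Lai (1997) characterize logarithmic regret at a fixed instance. The decision-estimation coefficient (Foster, Kakade, Qian, & Rakhlin, 2021; Foster, Golowich, & Han, 2023) addresses minimax regret. Its matching bounds carry additive terms or side conditions of order $\sqrt T$, so they do not separate the rates at issue here. Bartók, Foster, Pál, Rakhlin, and Szepesvári (2014) classify finite partial monitoring games into four rates, and Theorem 2 is a result of that kind for analytic pricing problems. Our formula is related to the information ratio (Russo & Van Roy, 2018; Kirschner & Krause, 2018), but its loss is not squared. Its supremum over subclasses resembles the haystack dimension of Amin, Kearns, and Syed (2011). Its two-point form is a modulus of continuity in the sense of Donoho and Liu (1991).

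Several of our tools are standard: confidence sets and sums of widths (Abbasi-Yadkori, Pál, & Szepesvári, 2011; Russo & Van Roy, 2013), barycentric spanners (Awerbuch & Kleinberg, 2008), and testing inequalities (Tsybakov, 2009). The main new tool is Lemma 2, which gives spanners of bounded size for analytic families even when their linear span is infinite-dimensional. Its proof adapts the classical proof of Rückert's basis theorem and a normalization used by Denef and van den Dries (1988).

Section 2 proves the formula, and Section 3 the classification. Section 4 computes the exponent in examples, and Section 5 concludes. The two lemmas on analytic functions are proved in the Appendix.

## 2 | A GENERAL POLICY AND FINITE-TIME MINIMAX REGRET

A firm sells $d$ products. In period $t$ it posts a price vector $p_t$ from a compact set $\Omega\subset\mathbb R^d$ and observes a sales vector $D_t$. Given the past and $p_t$, the vector $D_t$ has law $Q_{\lambda,p_t}$ with mean $\lambda(p_t)$. The firm knows that $\lambda$ belongs to a uniformly bounded class $\mathcal F$ of continuous functions, which we call the *model*.

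We choose units so that $\|p\|\le1$ and $\|\lambda(p)\|\le1/2$, and we write $\|\lambda\|_\infty=\sup_{p\in\Omega}\|\lambda(p)\|$. The one-period loss and the minimax regret are
$$\ell_\lambda(p)=\max_{q\in\Omega}q^{\mathrm T}\lambda(q)-p^{\mathrm T}\lambda(p)\in[0,1],\qquad R^*(T)=\inf_\Psi\sup_{\lambda\in\mathcal F}\mathrm E_\lambda^\Psi\sum_{t=1}^T\ell_\lambda(p_t).$$
The policy $\Psi$ may be randomized and may depend on $\mathcal F$ and $T$.

**Assumption 1** There is $B\ge1$ such that, for all $\lambda,\lambda'\in\mathcal F$, $p\in\Omega$, and $\|v\|\le1$, with $D\sim Q_{\lambda,p}$,
$$\mathrm E\,e^{v^{\mathrm T}(D-\lambda(p))}\le e^{B\|v\|^2},\qquad \mathrm{KL}(Q_{\lambda,p}\,\|\,Q_{\lambda',p})\le B\|\lambda(p)-\lambda'(p)\|^2 .$$

This covers Gaussian noise with a fixed nonsingular covariance and independent Poisson sales with means bounded away from zero. It also covers a single customer whose choice probabilities, including that of no purchase, are bounded away from zero.

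For nonempty $A\subset\mathcal F$ and real $T\ge1$, define
$$\ell_A(p)=\sup_{\lambda\in A}\ell_\lambda(p),\qquad w_A(p)=\sup_{\lambda,\lambda'\in A}\|\lambda(p)-\lambda'(p)\|,$$
$$\rho_T(A)=\inf_{p\in\Omega}\frac{\ell_A(p)}{T^{-1}+w_A(p)^2},\qquad \omega(T)=\sup_A\rho_T(A),\qquad \omega_n(T)=\sup_{|A|\le n}\rho_T(A). \tag{1}$$
Suppose the firm has narrowed demand down to $A$. A large $\rho_T(A)$ means that no price is safe to hold for $T$ periods and no price buys information cheaply.

For integer $T\ge2$, put $\varepsilon=T^{-2}$. Let $k=k(T)\ge1$ be the dimension of a linear space $V$ of bounded functions $\Omega\to\mathbb R^d$ such that each $\lambda\in\mathcal F$ has an approximant $v_\lambda\in V$ with $\|\lambda-v_\lambda\|_\infty\le\varepsilon$.

> **ALGORITHM 1** Loss-to-width policy
>
> **Initialization.** Take a maximal set $\mathcal N\subset\mathcal F$ whose members are more than $4\varepsilon$ apart in $\|\cdot\|_\infty$. Put $\beta=8B\log\big(T(1+T^2)^k\big)$, $A_1=\mathcal N$, and $t=1$.
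>
> **Step 1. Pricing.** Post a minimizer $p_t$ of $\ell_{A_t}(p)/(T^{-1}+w_{A_t}(p)^2)$ and observe $D_t$.
>
> **Step 2. Updating.** With $L_t(\lambda)=\sum_{s\le t}\|D_s-\lambda(p_s)\|^2$, put
> $$A_{t+1}=\{\lambda\in\mathcal N:\ L_t(\lambda)\le\min\nolimits_{\mathcal N}L_t+\beta\}.$$
> Increase $t$ by one and return to Step 1.

We begin with a lower bound for finite subsets of the model.

**Lemma 1** *Under Assumption 1, $R^*(T)\ge\omega_n(T)/(4Bn^4)$ for all positive integers $n$ and $T$.*

*Proof* Fix a policy and a set $A$ with $|A|\le n$. Put $\eta=1/(2Bn^2)$, and let $\tau\le T$ be the first $t$ for which
$$\sum_{s\le t}\big(T^{-1}+w_A(p_s)^2\big)\ge\eta .$$
Then $\sum_{s\le\tau}\ell_A(p_s)\ge\eta\rho_T(A)$. Since $\ell_A\le\sum_{\lambda\in A}\ell_\lambda$, at least one of the events
$$E_\lambda=\Big\{\sum_{s\le\tau}\ell_\lambda(p_s)\ge\eta\rho_T(A)/n\Big\},\qquad\lambda\in A,$$
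occurs on every path. Fix $\lambda_0\in A$ and choose $\lambda\in A$ with $\mathrm P_{\lambda_0}(E_\lambda)\ge1/n$.

The event $E_\lambda$ depends only on the history stopped after $p_\tau$ is chosen and before $D_\tau$ is seen. By the chain rule, the divergence between the laws of this history under $\lambda_0$ and $\lambda$ is at most
$$B\,\mathrm E_{\lambda_0}\sum_{s<\tau}w_A(p_s)^2\le B\eta .$$
Pinsker's inequality gives $\mathrm P_\lambda(E_\lambda)\ge1/n-\sqrt{B\eta/2}=1/(2n)$. The regret under $\lambda$ is therefore at least $\eta\rho_T(A)/(2n^2)$. ∎

**Theorem 1** *Suppose that Assumption 1 holds. For every $T\ge2$, we have $\omega(T)\le\sqrt T/2$ and*
$$\frac{\omega(T)}{8B(k+1)^5}-1\ \le\ R^*(T)\ \le\ C\big(1+k^2(\log T)^2\,\omega(T)\big), \tag{2}$$
*where $C$ depends only on $B$. Algorithm 1 attains the upper bound.*

*Proof* **The bound on $\omega$.** Given $A$ and $\eta>0$, choose $(p,\lambda)\in\Omega\times A$ for which $p^{\mathrm T}\lambda(p)$ is within $\eta$ of its supremum. Every $\lambda'\in A$ then satisfies
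$$\ell_{\lambda'}(p)\le p^{\mathrm T}(\lambda-\lambda')(p)+\eta\le w_A(p)+\eta .$$
Use $w/(T^{-1}+w^2)\le\sqrt T/2$ and let $\eta\to0$.

**The lower bound.** Put $n=k+1$ and fix $A$. For $\lambda\in A$, the function
$$\tilde\ell_\lambda(p)=\max_q q^{\mathrm T}\lambda(q)-p^{\mathrm T}v_\lambda(p)$$
is within $\varepsilon$ of $\ell_\lambda$. These functions form a bounded set whose span has dimension at most $n$. Choose a basis of the span from this set whose determinant, in absolute value, is at least half the supremum over all such bases. Let $A'\subset A$ index the basis; if the span is zero, let $A'$ be any singleton.

By Cramer's rule, each $\tilde\ell_\lambda$ has coefficients in $[-2,2]$ in this basis. Hence $\ell_A\le2n\ell_{A'}+3n\varepsilon$. Since $w_{A'}\le w_A$, it follows that $\omega(T)\le2n\,\omega_n(T)+3n$. Lemma 1 now gives the lower bound.

**The upper bound.** The approximants of the members of $\mathcal N$ lie in the unit ball of $V$ and are more than $2\varepsilon$ apart. Comparing volumes gives $|\mathcal N|\le(1+T^2)^k$.

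Replacing the true demand by a member of $\mathcal N$ within $4\varepsilon$ changes each loss by at most $8\varepsilon$. It changes the law of the history by at most $\sqrt{8BT}\,\varepsilon$ in total variation. The regret thus changes by at most $8+\sqrt{8B}$, so we may assume that the true demand $\lambda$ belongs to $\mathcal N$.

Fix $\lambda'\in\mathcal N$, and put $\delta_s=(\lambda'-\lambda)(p_s)$ and $\xi_s=D_s-\lambda(p_s)$. By Assumption 1,
$$\exp\Big(\sum_{s\le t}\frac{\delta_s^{\mathrm T}\xi_s}{4B}-\sum_{s\le t}\frac{\|\delta_s\|^2}{16B}\Big)$$
is a supermartingale. The maximal inequality and a union bound show that, with probability at least $1-1/T$,
$$L_t(\lambda')-L_t(\lambda)\ge\tfrac12\sum_{s\le t}\|\delta_s\|^2-\beta\qquad\text{for all }t\text{ and all }\lambda'\in\mathcal N .$$
The complementary event contributes at most 1 to the regret. On the good event, $\lambda\in A_t$ for all $t$, and each $\lambda'\in A_t$ has $\sum_{s<t}\|\delta_s\|^2\le4\beta$. Therefore
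$$\sum_{s<t}\|(\lambda'-\lambda'')(p_s)\|^2\le16\beta\qquad\text{for }\lambda',\lambda''\in A_t. \tag{3}$$
With $w_t=w_{A_t}(p_t)$, the choice of $p_t$ gives
$$\sum_{t\le T}\ell_\lambda(p_t)\le\omega(T)\Big(1+\sum_{t\le T}w_t^2\Big). \tag{4}$$

By John's theorem, we can identify $V$ with $\mathbb R^k$ so that $\|v\|_\infty\le\|v\|_2\le\sqrt k\,\|v\|_\infty$. Choose $\lambda',\lambda''\in A_t$ and a unit vector $u_t$ with $w_t=u_t^{\mathrm T}(\lambda'-\lambda'')(p_t)$. Let $\phi_t\in\mathbb R^k$ represent the functional $v\mapsto u_t^{\mathrm T}v(p_t)$, so that $\|\phi_t\|_2\le1$. Put $H_t=I+\sum_{s<t}\phi_s\phi_s^{\mathrm T}$.

For $v=v_{\lambda'}-v_{\lambda''}$, inequality (3) gives $v^{\mathrm T}H_tv\le4k+32\beta+8\le44\beta$. Since $w_t\le2\varepsilon+\phi_t^{\mathrm T}v$,
$$w_t^2\le8\varepsilon^2+88\beta\,\phi_t^{\mathrm T}H_t^{-1}\phi_t .$$
Finally, $x\le2\log(1+x)$ on $[0,1]$, so
$$\sum_{t\le T}\phi_t^{\mathrm T}H_t^{-1}\phi_t\le2\log\det H_{T+1}\le2k\log(1+T).$$
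Substituting into (4) completes the proof. ∎

Call $\mathcal F$ *uniformly smooth* if its members extend to a fixed neighborhood of $\Omega$ on which $\|\partial^\kappa\lambda\|\le C_\kappa$ for every multi-index $\kappa$. Call it *uniformly analytic* if one can take $C_\kappa=C^{|\kappa|+1}\kappa!$. Neither condition requires finitely many parameters.

**Corollary 1** *Under Assumption 1, a uniformly smooth model satisfies $1+R^*(T)=(1+\omega(T))\,T^{o(1)}$. For a uniformly analytic model, (2) holds with $k=O((\log T)^d)$.*

*Proof* Partition $\Omega$ by a grid and approximate $\lambda$ by a Taylor polynomial on each cell. Degree $s-1$ and mesh of order $T^{-2/s}$ give $k=O(T^{2d/s})$ for every $s$. In the analytic case, a fixed small mesh and degree $O(\log T)$ suffice. ∎

> *Remark* 1 Some dependence on the size of the class is necessary in (2). We always have $\omega(T)\le\sqrt T/2$, whereas pricing with arbitrary demand curves has regret of order at least $T^{2/3}$ (Kleinberg & Leighton, 2003).

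> *Remark* 2 Pairs of demand functions do not suffice in (1). Let $\Omega$ consist of three prices. Suppose revenue equals a known constant at two of them and is lower by an unknown small $s\ge0$ at the third, whose identity is unknown. Any two instances share an optimal price, so $\omega_2(T)=0$. Three instances with $s$ of order $T^{-1/2}$ show that $\omega_3(T)$ is of order $\sqrt T$.

## 3 | MULTI-PRODUCT PRICING WITH AN ANALYTIC DEMAND MODEL

From now on, $c$ and $C$ denote positive constants that may depend on the model but not on $T$. We write $\asymp$ for equality up to such constants.

**Assumption 2** The model is $\mathcal F=\{\lambda(\cdot,z):z\in Z\}$. The sets $\Omega\subset\mathbb R^d$ and $Z\subset\mathbb R^m$ are compact and semialgebraic, and $\lambda$ is real analytic on a neighborhood of $\Omega\times Z$.

This includes linear, exponential, logit, nested logit, and finite-mixture demand, with any compact polynomial constraints on prices and parameters. Finite price menus are allowed. We write $\lambda_z=\lambda(\cdot,z)$ and $\ell_z=\ell_{\lambda_z}$.

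### 3.1 | The regret exponent

The supremum defining $\omega$ runs over all subsets of $Z$. The next lemma reduces it to subsets of a size that does not depend on $T$.

**Lemma 2** *Let $X$ and $W$ be compact subsets of Euclidean spaces, and let $G$ be real analytic near $X\times W$. There are $n$ and $C$ such that every nonempty $A\subset W$ has a subset $A'$ of at most $n$ points with*
$$\sup_{w\in A}|G(x,w)|\le C\max_{w\in A'}|G(x,w)|\qquad\text{for all }x\in X .$$

We also use two facts about the structure $\mathbb R_{\mathrm{an}}$ (van den Dries, 1986; van den Dries & Miller, 1996). A set or function is *definable* if it is described by a finite formula built from polynomials, analytic functions restricted to compact boxes, inequalities, Boolean operations, and quantifiers over real variables.

- **(F1)** A positive definable function on $[1,\infty)$ equals $(a+o(1))T^\gamma$ as $T\to\infty$, for some $a>0$ and some rational $\gamma$.
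- **(F2)** A definable set has finitely many connected components, and any two points of a component are joined in it by a continuous definable path. A definable function of one variable is continuously differentiable outside a finite set.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold. If some price is optimal for every $z\in Z$, then $R^*(T)=0$. Otherwise there is a rational $\gamma\in[0,1/2]$ such that $\omega(T)\asymp T^\gamma$ and*
$$c\,T^\gamma\le R^*(T)\le C\,T^\gamma(\log T)^{2d+2}\qquad\text{for all }T\ge2 .$$

*Proof* The first claim is immediate. In the other case, $\ell_{\mathcal F}$ is continuous and positive on $\Omega$, so $\omega(1)>0$.

Apply Lemma 2 to $G(p,(z,y))=y-p^{\mathrm T}\lambda(p,z)$ with $W=Z\times[-1,1]$. Each $\ell_z$ has this form, with $y$ equal to the optimal revenue under $z$. Thus every $A\subset\mathcal F$ has a subset $A'$ with $|A'|\le n$ and $\ell_A\le C\ell_{A'}$. Since $w_{A'}\le w_A$,
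$$\omega_n(T)\le\omega(T)\le C\omega_n(T).$$

The function $\omega_n$ involves suprema and infima over finitely many real variables, so it is definable. It is also positive, nondecreasing, and at most $\sqrt T/2$. By (F1), $\omega_n(T)\asymp T^\gamma$ for a rational $\gamma\in[0,1/2]$.

Lemma 1 gives the lower bound. The model is uniformly analytic by compactness, so Corollary 1 gives the upper bound. ∎

### 3.2 | Exact orders under quadratic revenue loss

We now turn to the setting in which the KW policy is the benchmark.

**Assumption 3** The set $\Omega$ is convex with nonempty interior. There are $B_1,B_2>0$ such that each $z\in Z$ has an optimal price $p_z^*$ with
$$B_1\|p-p_z^*\|^2\le\ell_z(p)\le B_2\|p-p_z^*\|^2\qquad\text{for all }p\in\Omega .$$

The conditions of Hong et al. (2020), imposed uniformly in $z$, imply Assumption 3. Concavity itself is not needed.

For an ordered pair $(z,z')$, put
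$$\Delta=\|p_z^*-p_{z'}^*\|,\qquad g=\|\lambda_z(p_z^*)-\lambda_{z'}(p_z^*)\|,\qquad N=\|\lambda_z-\lambda_{z'}\|_\infty .$$
The quantity $g$ is the signal that the firm receives without experimenting, and $N$ is the largest signal that an experiment can produce. Define the Łojasiewicz exponent
$$\alpha=\sup\big\{a\in(0,1]:\ \text{for some }C,\ \ \Delta\le C(g+N\Delta)^a\ \text{ for all }z,z'\in Z\big\} \tag{5}$$
and the two-point modulus
$$\nu(T)=\sup_{z,z':\,\Delta>0}\ \min\Big\{\frac{\Delta^2}{T^{-1}+g^2},\ \frac1{N^2}\Big\}. \tag{6}$$

Finitely many test prices are enough to measure $N$.

**Lemma 3** *Under Assumptions 2 and 3, there are $q_1,\dots,q_J\in\Omega$ and $C_0\ge1$ such that, for all $z,z'\in Z$ and $p,p'\in\Omega$, the difference $\delta=\lambda_z-\lambda_{z'}$ satisfies*
$$N\le C_0\max_j\|\delta(q_j)\|,\qquad\|\delta(p)-\delta(p')\|\le C_0N\|p-p'\| .$$

> **ALGORITHM 2** Test-and-hold pricing policy
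>
> **Initialization.** Take any $x_0\in\Omega$ and set $i=0$. Define $S_i=\sum_{j=0}^i\nu(2^j)$ and $M_i=\lceil128BdC_0^4S_i\rceil$.
>
> **Step 1. Testing and holding.** Post each test price $q_j$ until it has been tested $M_i$ times in total, counting earlier epochs. Then hold $x_i$ for $2^i$ periods. Let $\bar D_{ij}$ and $\bar D_i$ be the corresponding average sales, projected onto the ball of radius $1/2$.
>
> **Step 2. Updating.** Choose $\hat z\in Z$ to minimize
> $$\max\Big\{2^i\|\bar D_i-\lambda_{\hat z}(x_i)\|^2,\ \ M_i\max_j\|\bar D_{ij}-\lambda_{\hat z}(q_j)\|^2\Big\}.$$
> Put $x_{i+1}=p^*_{\hat z}$, increase $i$ by one, and return to Step 1.

**Theorem 3** *Suppose that Assumptions 1–3 hold and that $\{p_z^*:z\in Z\}$ is infinite. Then $\alpha$ is a rational number in $[1/2,1]$, the exponent in Theorem 2 is $\gamma=1-\alpha$, and, for $T\ge2$,*
$$R^*(T)\asymp\begin{cases}\log T,&\alpha=1,\\ T^{1-\alpha},&\alpha<1.\end{cases}$$
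*Algorithm 2 attains this order without knowing $T$.*

*Proof* **Step 1: $R^*(T)\ge c\,\nu(T)$.** Take $A=\{\lambda_z,\lambda_{z'}\}$ with $\Delta>0$, and put $r=\|p-p_z^*\|$. Assumption 3 gives $\ell_A(p)\ge B_1(\Delta^2+r^2)/5$, and Lemma 3 gives $w_A(p)\le g+C_0Nr$. Hence
$$\rho_T(A)\ge c\inf_{r\ge0}\frac{\Delta^2+r^2}{T^{-1}+g^2+N^2r^2}\ge c\min\Big\{\frac{\Delta^2}{T^{-1}+g^2},\frac1{N^2}\Big\}.$$
The claim follows from Lemma 1 with $n=2$. In particular, $\nu$ is finite. It is also positive and nondecreasing.

**Step 2: Algorithm 2 has regret at most $CS_I$, where $I=\lfloor\log_2T\rfloor$.** Definition (6) shows that, for every pair and every $u\ge1$,
$$N^2\nu(u)<1\quad\Longrightarrow\quad\Delta^2\le\nu(u)(u^{-1}+g^2). \tag{7}$$

Let $z$ be the true parameter, and let $X_i$ be the value at $z$ of the criterion in epoch $i$. A projected average differs from its true mean by at most 1, and projection does not increase this error. Coordinatewise Chernoff bounds from Assumption 1 therefore give
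$$\mathrm P(X_i>x)\le2d(J+1)e^{-x/(4Bd)}\qquad\text{for all }x\ge0 .$$
With $h=\lfloor X_i/(4Bd)\rfloor$, it follows that $\mathrm E[2^h+X_i]\le C$ uniformly in $i$.

Put $e_i=\|x_i-p_z^*\|$. For the pair $(z,\hat z)$ in epoch $i$, we have $\Delta=e_{i+1}$. The criterion at $\hat z$ is at most $X_i$, so the triangle inequality and Lemma 3 give
$$N^2\le4C_0^2X_i/M_i,\qquad g^2\le8X_i2^{-i}+2C_0^2N^2e_i^2. \tag{8}$$

Suppose first that $h\le i$. Then $S_i\ge(h+1)\nu(2^{i-h})$ and $X_i<4Bd(h+1)$. By (8) and the choice of $M_i$,
$$N^2\nu(2^{i-h})\le1/(8C_0^2).$$
Applying (7) with $u=2^{i-h}$ yields
$$e_{i+1}^2\le\tfrac14e_i^2+\nu(2^i)2^{-i}(2^h+8X_i).$$
If instead $h>i$, then $e_{i+1}^2\le4\le4\cdot2^{h-i}\nu(2^i)/\nu(1)$.

Both estimates hold pathwise. Taking expectations, we find that $a_i=2^i\mathrm E e_i^2$ satisfies
$$a_{i+1}\le\tfrac12a_i+C\nu(2^i).$$
Thus $\sum_{i\le I}a_i\le CS_I$. Epochs $0,\dots,I$ cover the first $T$ periods, so the regret is at most $JM_I+B_2\sum_{i\le I}a_i\le CS_I$.

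**Step 3: The exponent.** The function $\nu$ is definable, so (F1) gives $\nu(T)\asymp T^{\gamma'}$ for some $\gamma'\ge0$. Steps 1 and 2, compared with Theorem 2, force $\gamma'=\gamma$. If $\gamma>0$, the sum $S_I$ is geometric and $R^*(T)\asymp T^\gamma$. If $\gamma=0$, then $R^*(T)\le C\log T$.

Put $\chi=g+N\Delta$. From (6),
$$\nu(T)\asymp\sup_{\Delta>0}\frac{\Delta^2}{T^{-1}+\chi^2}.$$
If $\Delta\le C\chi^a$ for all pairs, this is at most $CT^{1-a}$. Hence $\gamma\le1-\alpha$.

Conversely, for a pair with $\Delta>0$ and $\chi\le1$, taking $T=\chi^{-2}$ gives $\Delta\le C\chi^{1-\gamma}$. The same inequality is immediate if $\chi>1$ or $\Delta=0$. Therefore $\alpha=1-\gamma$.

**Step 4: $R^*(T)\ge c\log T$.** The map $z\mapsto p_z^*$ is continuous and definable and takes infinitely many values. By (F2), it is nonconstant along some definable path in $Z$. Restrict the path to a short interval on which both it and the optimal price are continuously differentiable and the price has nonzero derivative. After rescaling, we obtain $z(s)$, $s\in[0,1]$, with
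$$\|\lambda_{z(s)}-\lambda_{z(s')}\|_\infty\le C|s-s'|,\qquad\|p^*_{z(s)}-p^*_{z(s')}\|\ge c|s-s'| .$$

Fix a policy and a period $t$. For $s\in[0,1/2]$, put $s'=s+1/(2\sqrt t)$. The laws of the history before period $t$ under these two parameters have divergence at most $C$. Apply the Bretagnolle–Huber inequality,
$$\mathrm P(E)+\mathrm P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathrm P\|\mathrm P')},$$
to the event that $p_t$ is closer to $p^*_{z(s')}$ than to $p^*_{z(s)}$. With Assumption 3, it gives
$$\mathrm E_{z(s)}\ell_{z(s)}(p_t)+\mathrm E_{z(s')}\ell_{z(s')}(p_t)\ge c/t .$$
Integrating over $s$ gives $\int_0^1\mathrm E_{z(s)}\ell_{z(s)}(p_t)\,ds\ge c/t$. Summing over $t$ proves the claim. ∎

Theorem 3 identifies the models for which discarding the model costs only a constant factor.

**Corollary 2** *Under the conditions of Theorem 3, $R^*(T)\asymp\sqrt T$ if and only if there is a sequence of parameter pairs with*
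$$0<\Delta\to0,\qquad N=O(\Delta),\qquad g=O(\Delta^2). \tag{9}$$
*Otherwise $R^*(T)=O(T^{1/2-\eta})$ for some $\eta>0$.*

*Proof* Condition (9) implies $\alpha\le1/2$. Conversely, suppose $\nu(T)\ge c\sqrt T$. For each $T$, some pair satisfies
$$\Delta^2\ge cT^{-1/2},\qquad N^2\le CT^{-1/2},\qquad g^2\le C\Delta^2T^{-1/2}.$$
Also $B_1\Delta^2\le\ell_z(p^*_{z'})\le2N\to0$. These pairs satisfy (9). The last claim follows from Theorem 3. ∎

> *Remark* 3 Condition (9) describes the uninformative optimal price used in the lower bound of Broder and Rusmevichientong (2012). Under the conditions of Theorem 3, this mechanism is the only source of $\sqrt T$ regret.

> *Remark* 4 In the terminology of Hong et al. (2020), Algorithm 2 optimizes aggressively. Step 2 of the proof shows how much learning this requires. The test prices need only be used often enough to make the map from one held price to the next a contraction. The remaining accuracy comes from sales at the held price.

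## 4 | EXAMPLES

We compute the exponent in three settings. Prices and sales are given in natural units, since rescaling does not affect $\alpha$.

### 4.1 | Recovery of the two classical rates

In the setting of Theorem 3, suppose that $z\mapsto\lambda_z$ is one-to-one and that optimal prices are interior. By the implicit function theorem, $p_z^*$ is analytic in $z$, so $\Delta\le C\|z-z'\|$. Let $\Gamma(z)$ be the $d\times m$ matrix $\partial_z\lambda(p,z)$ evaluated at $p=p_z^*$.

Suppose $\Gamma(z)$ has rank $m$ for every $z$. Nearby pairs then satisfy $g\ge c\|z-z'\|\ge c\Delta$. All other pairs satisfy $N\ge c$, by compactness. Hence $\alpha=1$ and $R^*(T)\asymp\log T$.

Suppose instead that some interior $z$ and direction $v$ satisfy $\Gamma(z)v=0$ and $(\partial_zp_z^*)v\ne0$. The pairs $(z,z+sv)$ satisfy (9) as $s\to0$, so $R^*(T)\asymp\sqrt T$.

The classical rates are thus the two nondegenerate cases. The next examples lie between them.

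### 4.2 | Every rational exponent occurs

Take integers $0<a<b\le2a$. Consider one product with Bernoulli sales, $\Omega=[1/2,3/2]$, $Z=[0,1/4]$, and linear demand
$$\lambda(p,z)=\tfrac14\big[1+z^b-(1-z^a)(p-1)\big],\qquad p_z^*=1+\frac{z^a+z^b}{2(1-z^a)}.$$
Assumptions 1–3 hold.

Put $x=z^a-z'^a$ and $y=z^b-z'^b$. These have the same sign, and $|x|\le|y|^{a/b}$. Since $4(\lambda_z-\lambda_{z'})(p)=y+x(p-1)$ and $p_z^*\ge1$, we have $g\ge|y|/4$. Therefore
$$\Delta\le C(|x|+|y|)\le Cg^{a/b}.$$
For the pairs $(0,z')$, we have $\Delta\asymp N\asymp z'^a$ and $g+N\Delta\asymp z'^b$. It follows that $\alpha=a/b$ and
$$R^*(T)\asymp T^{1-a/b}.$$
Every rational number in $(0,1/2]$ has the form $1-a/b$.

### 4.3 | A logit model with two customer segments

Let $s(x)=1/(1+e^x)$. One customer arrives each period with a logistic valuation. Two thirds of the customers have mean valuation $2-z$, and the rest have mean valuation $2+2z$. The seller knows the average valuation but not the heterogeneity $z\in[0,z_0]$, so
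$$\lambda(p,z)=\tfrac23s(p-2+z)+\tfrac13s(p-2-2z),\qquad p\in[1,3].$$
At $z=0$, revenue is strongly concave on $[1,3]$. Its maximizer $p=2$ is also the inflection point of demand, and this coincidence makes the model degenerate. Assumptions 1–3 hold for small $z_0$.

With $x=p-2$,
$$\lambda(p,z)=s(x)+z^2s''(x)-\tfrac13z^3s'''(x)+O(z^4),$$
where $s''(0)=0$ and $s'''(0)=1/8$. The first-order condition gives $p_z^*=2+z^2/2+O(z^3)$. These expansions are analytic and can be differentiated. For small $z_0$ they give
$$\Delta\asymp|z^2-z'^2|,\qquad N\le C|z^2-z'^2| .$$

Put $M=\max\{z,z'\}$. For $u$ between $z$ and $z'$, the derivative of $\lambda(p_z^*,u)$ in $u$ is $-u^2/8+O(M^3)$. Since $|z^3-z'^3|\ge M^2|z-z'|$, integration gives $g\asymp|z^3-z'^3|$ for small $z_0$. As in Section 4.2, $\alpha=2/3$, and
$$R^*(T)\asymp T^{1/3}.$$

## 5 | CONCLUSIONS

The quantity $\omega(T)$ measures the minimax regret of a uniformly smooth demand model, including the range below $\sqrt T$ in which a model improves on the KW policy. For analytic models it grows as a rational power of $T$. Under quadratic revenue loss and infinitely many optimal prices, the possible orders are exactly $\log T$ and $T^\gamma$ with $\gamma\in\mathbb Q\cap(0,1/2]$.

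Three questions remain open. First, without Assumption 3 we determine the exponent but not the power of the logarithm. Second, our constants depend on the model, and we do not determine their growth with the number of products. Third, both policies solve optimization problems that may be nonconvex, and we make no claim of computational efficiency.

## APPENDIX: PROOFS OF LEMMAS 2 AND 3

Let $\mathcal O_l$ be the ring of real-analytic germs at $0\in\mathbb R^l$, with maximal ideal $\mathfrak m$, and let $\mathcal O_0=\mathbb R$. We use three classical facts (see, for example, Ruiz, 1993).

- The ring $\mathcal O_l$ is Noetherian.
- Every ideal $\mathcal I$ satisfies $\bigcap_j(\mathcal I+\mathfrak m^j)=\mathcal I$ (Krull's intersection theorem).
- If $f_0(0,\dots,0,x_l)$ vanishes to finite order $s$, then every $f\in\mathcal O_l$ can be written as $f=qf_0+\sum_{i<s}r_ix_l^i$ with $q\in\mathcal O_l$ and $r_i\in\mathcal O_{l-1}$ (Weierstrass division).

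Call a set $\mathcal G\subset\mathcal O_l$ *tame* if $\mathcal G\subset\{F(\cdot,w):w\in W\}$ for some compact Euclidean set $W$ and some $F$ analytic near $\{0\}\times W$. A set of vectors is tame if the set of their components is tame.

Finite unions of tame sets are tame, by taking disjoint copies of the parameter sets. Sums, differences, and products are tame, by taking products of the parameter sets. Invertible linear changes of $x$ preserve tameness. By compactness, the members of a tame set and their gradients are defined and uniformly bounded on a common ball.

Let $\|f\|_{(e)}$ be the largest absolute value of a Taylor coefficient of $f$ of order at most $e$.

**Lemma A1** *For each tame $\mathcal G$ there is $e$ such that $\|f\|_{(e)}>0$ for every nonzero $f\in\mathcal G$ and the set*
$$\mathcal G'=\{f/a:\ f\in\mathcal G,\ a>0,\ \|f\|_{(e)}\le2a\}$$
*is tame.*

*Proof* Write $F(x,w)=\sum_\kappa c_\kappa(w)x^\kappa$ and fix $w_0\in W$. By the Noetherian property, the germs at $w_0$ of all the $c_\kappa$ lie in the ideal generated by those with $|\kappa|\le e$, for some $e$. Let $\mathcal I$ be the ideal that these finitely many germs generate in the ring of germs at $(0,w_0)$.

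Truncating the Taylor series in $x$ shows that $F\in\mathcal I+\mathfrak m^j$ for every $j$. Hence $F\in\mathcal I$, that is,
$$F(x,w)=\sum_{|\kappa|\le e}c_\kappa(w)H_\kappa(x,w)$$
near $(0,w_0)$, with analytic $H_\kappa$.

Let $f=F(\cdot,w)$ with $w$ in a small closed ball about $w_0$. If $\|f\|_{(e)}=0$, then $f=0$. If $\|f\|_{(e)}\le2a$, then $f/a=\sum_\kappa u_\kappa H_\kappa(\cdot,w)$ with $|u_\kappa|\le2$, and these germs form a tame set. Cover $W$ by finitely many such balls and take the largest $e$. ∎

**Lemma A2** *For each tame $\mathcal G\subset\mathcal O_l^r$, there are an integer $n$ and a tame $\mathcal H\subset\mathcal O_l$ with the following property. Every nonempty $A\subset\mathcal G$ contains $f_1,\dots,f_n$, not necessarily distinct, such that each $f\in A$ equals $\sum_jh_jf_j$ for some $h_1,\dots,h_n\in\mathcal H$.*

*Proof* Denote the statement by $P(l,r)$. To prove $P(0,1)$, choose $f_1\in A$ with $|f_1|\ge\frac12\sup_A|f|$ and take $\mathcal H=[-2,2]$. Two implications complete the induction.

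**$P(l,1)$ and $P(l,r-1)$ imply $P(l,r)$.** Apply $P(l,1)$ to the first components. This gives $f_1,\dots,f_n\in A$ and coefficients $h_j(f)$ in a fixed tame set such that
$$\tilde f=f-\sum_jh_j(f)f_j$$
has first component zero for every $f\in A$.

All the vectors $\tilde f$ lie in a tame set that does not depend on $A$. By $P(l,r-1)$, there are $f_1',\dots,f'_{n'}\in A$ such that $\tilde f=\sum_ih_i'(f)\widetilde{f_i'}$, again with coefficients in a fixed tame set. Substituting the definitions of $\tilde f$ and $\widetilde{f_i'}$ expresses $f$ through the $f_j$ and $f_i'$. The coefficients are sums and products of boundedly many members of fixed tame sets, so they lie in a fixed tame set.

**$P(l-1,r)$ for all $r$ implies $P(l,1)$.** The case $A=\{0\}$ is trivial. Otherwise take $e$ from Lemma A1, and choose $f_0\in A$ with $\|f_0\|_{(e)}\ge\frac12\sup_A\|f\|_{(e)}$. Dividing all of $A$ by $\|f_0\|_{(e)}$ preserves linear relations. We may therefore assume that $A\subset\mathcal G'$ and $\|f_0\|_{(e)}=1$.

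Let $F'$ and $W'$ parametrize the tame set $\mathcal G'$. Then $f_0=F'(\cdot,v)$ for some $v$ in the compact set
$$W_1=\{v\in W':\|F'(\cdot,v)\|_{(e)}=1\}.$$

Fix $v_0\in W_1$. Since $F'(\cdot,v_0)\ne0$, a linear change of $x$ makes its restriction to the $x_l$-axis vanish to a finite order $s$. For each $w_0\in W'$, Weierstrass division in the variables $(x,v,w)$ at $(0,v_0,w_0)$ gives
$$F'(x,w)=q(x,v,w)F'(x,v)+\sum_{i<s}r_i(x_1,\dots,x_{l-1},v,w)\,x_l^i$$
on a product neighborhood.

Finitely many compact pieces of these neighborhoods cover $W'$. Thus $v_0$ has a neighborhood $U$ such that, whenever $f_0=F'(\cdot,v)$ with $v\in U$, every $f\in A$ can be written as
$$f=q_ff_0+\sum_{i<s}r_{f,i}\,x_l^i .$$
The germs $q_f\in\mathcal O_l$ and the vectors $r_f\in\mathcal O_{l-1}^s$ lie in tame sets that depend on $U$ but not on $A$.

If $s=0$, this is the required representation. Otherwise $P(l-1,s)$ gives $f_1,\dots,f_n\in A$ with $r_f=\sum_jh_jr_{f_j}$, where the $h_j\in\mathcal O_{l-1}$ lie in a fixed tame set. Then
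$$f=\Big(q_f-\sum_jh_jq_{f_j}\Big)f_0+\sum_jh_jf_j .$$
Finally, cover $W_1$ by finitely many sets $U$. Take the largest number of generators and the union of the coefficient sets, with $0$ included. ∎

*Proof of Lemma 2* Fix $x_0\in X$ and apply Lemma A2 to the tame set $\{G(x_0+\cdot,w):w\in W\}$. There is a ball, independent of $A$, on which these functions and all members of $\mathcal H$ are analytic and uniformly bounded. The identities between germs hold throughout this ball by analytic continuation. They give the required inequality near $x_0$. Cover $X$ by finitely many such balls, and let $A'$ be the union of the selected subsets. ∎

*Proof of Lemma 3* Apply Lemma 2 with $X=Z\times Z$, $A=W=\Omega$, and $G((z,z'),p)=\|\lambda(p,z)-\lambda(p,z')\|^2$. The selected prices satisfy the first inequality.

For the second, fix $p_0\in\Omega$. The germs at $p_0$ of all components of all differences $\lambda_z-\lambda_{z'}$ form a tame set. By Lemma A1, each nonzero such germ $f$ satisfies $f/\|f\|_{(e)}=F'(\cdot,v)$ with $v$ in the compact set $W_1$ defined above.

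Take a small closed ball $U$ about $p_0$ on which all these functions are analytic. Since $\Omega$ is convex with nonempty interior, $U\cap\Omega$ has nonempty interior. No function $F'(\cdot,v)$ with $v\in W_1$ can therefore vanish identically on it. Compactness gives, uniformly over $v\in W_1$,
$$\max_{U\cap\Omega}|F'(\cdot,v)|\ge c,\qquad\max_U\|\nabla F'(\cdot,v)\|\le C .$$
It follows that $\max_U\|\nabla f\|\le C\max_\Omega|f|\le CN$, and this also holds for the zero germ. Cover $\Omega$ by finitely many such balls and integrate along the segment from $p$ to $p'$. ∎
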